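\documentclass[british]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amsthm,amssymb,babel,hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\arcosh}{arcosh}

\begin{document}
\title{Optimal Councils in a Two-Tier Voting System\\ with Many Interacting Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We determine the council rule that is least likely to contradict a referendum when the number $M$ of interacting groups is large. All Boolean rules are admitted. We assume that the voting margins of isolated groups are strictly sub-Gaussian with fluctuating absolute values, that no group dominates, and that the normalised couplings between groups are $O(1/M)$. For couplings of arbitrary signs that stay uniformly below the critical point, a weighted majority rule attains the minimum up to a factor $1+o(1)$ and is essentially the only rule to do so. The weight of a group is its expected absolute margin in isolation times its Katz--Bonacich centrality. The same rule is asymptotically optimal for the mean majority deficit and a whole class of other criteria. For uniformly positive couplings and group variances at most a constant times the average, this remains true at the critical point and some distance beyond it.

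\noindent In the mean-field model with equal couplings and large, internally subcritical groups of comparable size, every fixed positive correlation between groups leads to the same rule: a share $1-2/\pi$ of the weight is divided equally, and the rest in proportion to the square roots of the populations. For large groups under weak coupling we also give an error bound for finite $M$ that covers sparse networks.
\end{abstract}

\noindent Keywords: two-tier voting systems, referendum paradox, mean-field models, optimal voting weights, network centrality

\noindent 2020 Mathematics Subject Classification: 91B12, 91B14, 82B20, 60F05

\section{Introduction}

This article is about the design of the council in a two-tier voting system. A population is divided into $M$ groups of sizes $N_1,\ldots,N_M$. On each proposal, the representative of a group reports whether its majority is in favour, and the council turns these $M$ votes into a decision. A majority of the whole population may oppose that decision. This is the \emph{referendum paradox}, familiar from the US presidential elections of 2000 and 2016. We ask which council makes it as rare as possible.

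The classical answers concern other objectives and independent groups. Penrose \cite{Pen} arrived at the square root law by equalising the influence of independent voters. Felsenthal and Machover \cite{FM} obtained weights proportional to $\sqrt{N_\lambda}$ by minimising the mean majority deficit, which counts each paradox with the margin of the overruled majority. Barber\`a and Jackson \cite{BJ} showed that, for independent groups, expected utility is maximised by a rule based on weights and a threshold. Kirsch \cite{Kir} minimised the democracy deficit, the mean squared difference between the council vote and the popular vote. For independent groups, he found that the weight of a group should be its expected absolute margin.

The probability of the paradox itself was proposed as a criterion by Feix, Lepelley, Merlin, and Rouet \cite{FLMR03}. It is harder to handle, because its minimiser is not described by linear equations. The results known to us concern a few groups or groups of equal size, or they rest on simulations; see \cite{FLMR04,KZ,MLLL}.

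Kirsch and Toth \cite{KTcb,KT} studied the democracy deficit for dependent groups. In \cite{KT} they used a mean-field model (MFM) with three patterns of coupling, the friendly, hostile, and split worlds. Under weak coupling, their optimal weights are the sum of a square root term and a constant that depends on the coupling parameters. Under strong friendly coupling, the limiting deficit does not distinguish between weights. In the hostile world some weights can be negative, and they proposed the probability of the paradox as a possible remedy and as a problem for future research.

We solve that problem for large unions, under the assumptions given below. There is no reason in advance to expect a weighted rule. For a Gaussian vector, the conditional mean given the signs of the coordinates is linear only if each coordinate interacts with at most one other \cite{DATS}. We therefore let all council rules compete. Our results are as follows.

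\begin{enumerate}
\item Let the margins $S_\lambda$ interact through couplings $K_{\lambda\nu}$ of mean-field size, and let the groups be regular in the sense of Definition \ref{def:regular}. Under uniformly weak coupling, the asymptotically best rule as $M\to\infty$ is the weighted majority rule with
\begin{equation}\label{eq:law}
w_\lambda=\Gamma_\lambda\,\IE_0|S_\lambda|,\qquad
\Gamma_\lambda=1+\sum_{\nu\neq\lambda}K_{\lambda\nu}\Var_0\big(|S_\nu|\big)\,\Gamma_\nu .
\end{equation}
The subscript $0$ refers to the groups in isolation, and $\Gamma_\lambda$ is a centrality index of the kind introduced by Katz \cite{Katz} and Bonacich \cite{Bon}. The same rule is optimal for a whole class of criteria (Theorem \ref{thm:weak}).

\item If the couplings are uniformly positive and no group has more than a constant times the average variance, \eqref{eq:law} remains optimal across the phase transition (Theorem \ref{thm:strong}).

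\item Consider the MFM with equal couplings and large, internally subcritical groups of comparable size. If $\beta$ is the ratio of the coupling to its critical value, the optimal rule divides a share $(1-2/\pi)\beta$ of the weight equally, for $\beta$ up to an explicit bound larger than $1$ (Theorems \ref{thm:balanced} and \ref{thm:balancedstrong}). Every fixed positive correlation between groups corresponds to $\beta=1$, so the resulting rule contains no unknown parameter (Corollary \ref{cor:universal}). For $\beta<0$, the change of criterion does not remove negative weights (Corollary \ref{cor:hostile}).
\end{enumerate}

The proofs rest on a central limit theorem for the popular vote conditioned on all $M$ council votes. We derive it by the Stein--Tikhomirov method \cite{Tik}. The comparison with a product measure is in the spirit of work on mean-field Ising models such as \cite{DM}. To cross the phase transition, we observe that a suitable rank-one change of the couplings is the same as a change of the criterion.

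Section \ref{sec:def} introduces the criteria and the model. Sections \ref{sec:weak} and \ref{sec:strong} state the main results for weak and strong coupling. Section \ref{sec:sparse} deals with sparse networks and shows that weighted voting can fail when groups have few partners. Section \ref{sec:conclusion} draws conclusions, and the proofs are collected in the Appendix.

\section{Basic Concepts}\label{sec:def}

\subsection{The Setting}

The \emph{voting margin} $S_\lambda$ of group $\lambda$ is the number of its ayes minus the number of its nays. The popular vote is $S=\sum_\lambda S_\lambda$. The representative of the group casts the vote $\chi_\lambda=\sgn S_\lambda$, and tosses a fair coin if $S_\lambda=0$. We write $\ip{\cdot}{\cdot}$ and $|\cdot|$ for the Euclidean inner product and norm. Inequalities between symmetric matrices are meant in the sense of quadratic forms.

\begin{defn}
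A \emph{council rule} is a function $f:\{-1,1\}^M\to\{-1,1\}$. It is \emph{monotone} if it is non-decreasing in each vote. For $w\in\IR^M$, the \emph{weighted rule} $f_w$ equals $1$ if $\ip{w}{\chi}>0$ and $-1$ otherwise.
\end{defn}

Except in Proposition \ref{prop:senate} and Theorem \ref{thm:sparse}, we consider sequences of unions with $M\to\infty$. All data may depend on $M$, and the populations are finite unless we say otherwise.

\subsection{Interacting Groups and the Mean-Field Model}

Let $\IP_0$ describe the groups in isolation. Under $\IP_0$ the margins are independent and symmetric, with variances $\sigma_\lambda^2>0$. Thus the $2M$ variables $\chi_\lambda,|S_\lambda|$ are independent and the $\chi_\lambda$ are fair signs. Given a symmetric matrix $K$ with zero diagonal, the voting measure is
\begin{equation}\label{eq:model}
\mathrm d\IP=Z^{-1}\exp\Big(\frac12\sum_{\lambda,\nu}K_{\lambda\nu}S_\lambda S_\nu\Big)\,\mathrm d\IP_0 ,
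\end{equation}
where $Z$ is a normalising constant.

In the MFM of \cite{KT} with coupling matrix $\bJ$, the probability of a configuration of votes is proportional to $\exp\big(\frac12\sum_{\lambda,\nu} J_{\lambda\nu}S_\lambda S_\nu/\sqrt{N_\lambda N_\nu}\big)$. This is \eqref{eq:model} with $K_{\lambda\nu}=J_{\lambda\nu}/\sqrt{N_\lambda N_\nu}$ for $\lambda\ne\nu$, each isolated group being a Curie--Weiss model with parameter $J_{\lambda\lambda}\ge0$. We do not need $\bJ$ to be positive semi-definite.

We use the normalised quantities
\[
\sigma^2=\sum_\lambda\sigma_\lambda^2,\quad a_\lambda=\frac{\sigma_\lambda}{\sigma},\quad z_\lambda=\frac{S_\lambda}{\sigma_\lambda},\quad
B_{\lambda\nu}=\sigma_\lambda\sigma_\nu K_{\lambda\nu},\quad \mu_\lambda=\IE_0|z_\lambda|,\quad \kappa_\lambda=1-\mu_\lambda^2 .
\]
Let $D$ be the diagonal matrix with entries $\kappa_\lambda=\Var_0|z_\lambda|$, and let $b$ be the largest eigenvalue of $B$. For the MFM with all $J_{\lambda\lambda}<1$, in the limit of large populations, $b<1$ is the weak coupling regime of \cite{KT} and $b>1$ is the strong coupling regime.

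\begin{defn}\label{def:regular}
A sequence of unions is \emph{regular} with constant $\Lambda>1$ if $\max_\lambda a_\lambda\to0$ and, for all $\lambda,\nu$,
\begin{equation}\label{eq:regular}
\IE_0\,e^{tz_\lambda}\le e^{t^2/2}\quad(t\in\IR),\qquad \kappa_\lambda\ge\frac1\Lambda,\qquad |B_{\lambda\nu}|\le\frac{\Lambda}{M}.
\end{equation}
\end{defn}

The first inequality says that the margins are strictly sub-Gaussian. By a theorem of Newman \cite{New}, it holds whenever the voters of a group form a ferromagnetic Ising model without external field, on any graph and at any temperature. It also holds for independent voters who abstain with probability at most $2/3$, as a comparison of power series shows. The second inequality requires the size of the majority in a group to fluctuate. It excludes large Curie--Weiss groups with a fixed $J_{\lambda\lambda}>1$. The third is the mean-field scaling.

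\subsection{Referendum Paradox and Optimal Weights}

A \emph{loss} is a continuous function $L:[0,\infty)\to[0,\infty)$ of at most polynomial growth that does not vanish identically and does not depend on $M$. The \emph{risk} of a rule $f$ is
\[
\mathcal R_L(f)=\IE\big[L(|S|/\sigma)\,;\ f(\chi)S<0\big].
\]
For $L=1$ this is the probability of the referendum paradox. For $L(y)=y$ it is the mean majority deficit divided by $\sigma$.

\begin{defn}
A sequence of rules $f$ is \emph{$L$-optimal} if $\mathcal R_L(f)/\min_g\mathcal R_L(g)\to1$, the minimum being over all council rules. Weights $w$ are \emph{universally optimal} if, for every loss $L$,
\begin{enumerate}
\item $f_w$ is $L$-optimal;
\item every $L$-optimal sequence of rules agrees with $f_w$ on all but $o(2^M)$ vote patterns;
\item whenever $f_{w'}$ is $L$-optimal, the angle between $w'$ and $w$ tends to $0$.
\end{enumerate}
\end{defn}

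Since risks are compared by their ratio, the definition keeps its force when paradoxes are very rare.

\subsection{Independent Groups}

If $K=0$, then $\IE(S\mid\chi)=\sum_\lambda\chi_\lambda\IE_0|S_\lambda|$. This identity is the reason why the weights $\IE_0|S_\lambda|$ minimise both the mean majority deficit and the democracy deficit \cite{FM,BJ,Kir}. Formula \eqref{eq:law} corrects them for interaction. An aye from group $\lambda$ also carries information about the margin of a partner $\nu$. The sign of that margin is already known to the council, so only the variance of $|S_\nu|$ enters. The information then passes on to the partners of $\nu$, and $\Gamma_\lambda$ adds up these effects.

\section{Optimal Councils for the Weak Coupling Regime}\label{sec:weak}

\subsection{General Couplings}

\begin{thm}\label{thm:weak}
Consider a regular sequence of unions with $b\le1-1/\Lambda$. Then \eqref{eq:law} has a unique solution, and the weights $w$ are universally optimal. The minimal probability of the referendum paradox is
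\begin{equation}\label{eq:value}
\frac1\pi\arcsin\sqrt{\frac{\ip{a}{(D^{-1}-B)^{-1}a}}{\ip{a}{(I-B)^{-1}a}}}+o(1).
\end{equation}
For any loss $L$, there is an $L$-optimal sequence of monotone rules if and only if $|w^-|/|w|\to0$, where $w^-_\lambda=\max(-w_\lambda,0)$.
\end{thm}

The proof is in Section \ref{app:weak}. The couplings may have any pattern of signs, and the groups may differ in their internal structure. If all couplings are non-negative, the Neumann series gives $\Gamma_\lambda\ge1$, so all weights are positive.

For a group whose margin is asymptotically normal, $\kappa_\lambda$ tends to
\[
\kappa:=1-\frac2\pi=0.363\ldots
\]
For independent groups of this kind, \eqref{eq:value} becomes $\frac1\pi\arcsin\sqrt\kappa\approx0.206$, in agreement with the simulations in \cite{FLMR04}.

\subsection{Friendly World}

Following \cite{KT}, we call an MFM \emph{balanced} if $J_{\lambda\lambda}=J_0$ for all $\lambda$ and $J_{\lambda\nu}=\bar J$ for all $\lambda\ne\nu$. We assume that, for constants $\Lambda>1$, $q\in(0,1]$, and $\beta\in\IR$,
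\begin{equation}\label{eq:balanced}
\begin{gathered}
0\le J_0\le1-\frac1\Lambda,\qquad \beta_M:=\frac{(M-1)\bar J}{1-J_0}\to\beta,\\
\min_\lambda N_\lambda\to\infty,\qquad \frac1M\sum_\nu\sqrt{N_\nu}\ge q\max_\nu\sqrt{N_\nu}.
\end{gathered}
\end{equation}
The populations may grow at any rate. The friendly world is the case $\bar J\ge0$, and its critical point is $\beta_M=1$. We define the weights with \emph{equal share} $e$ by
\[
w^{(e)}_\lambda=\frac eM+(1-e)\frac{\sqrt{N_\lambda}}{\sum_\nu\sqrt{N_\nu}} .
\]
Penrose's square root law is $e=0$, and `one group, one vote' is $e=1$.

\begin{thm}\label{thm:balanced}
Under \eqref{eq:balanced} with $\beta\le1$, the weights with equal share $e=(1-2/\pi)\beta$ are universally optimal.
\end{thm}

This theorem and the two corollaries below are proved in Section \ref{app:balanced}.

In the weak coupling regime, the correlation of two margins for large populations is
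\[
\tau=\frac{\bar J}{1-J_0-(M-2)\bar J}
\]
(see \cite{KT}), and $1-\beta_M=(1-\tau)/(1+(M-2)\tau)$. A large friendly union with a noticeable correlation is therefore nearly critical, whatever the value of that correlation.

\begin{cor}\label{cor:universal}
Assume \eqref{eq:balanced}, $0<\beta_M<1$, and $M\tau\to\infty$. Then the weights
\begin{equation}\label{eq:universal}
w_\lambda=\Big(1-\frac2\pi\Big)\frac1M+\frac2\pi\,\frac{\sqrt{N_\lambda}}{\sum_\nu\sqrt{N_\nu}}
\end{equation}
are universally optimal. Suppose in addition that $\tau\in(0,1)$ is fixed and that the coefficient of variation of $\sqrt{N_1},\ldots,\sqrt{N_M}$ stays away from $0$. Then neither the square root weights nor the weights of \cite{KT} are $L$-optimal for any loss $L$.
\end{cor}

The form `constant plus square root' is due to \cite{KT}. For $0\le\beta<1$, the equal share of their weights also tends to $\kappa\beta$. For fixed $\tau$ it tends to
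\begin{equation}\label{eq:KTshare}
1-\frac{\rho(1-\tau)}{\tau(1-\rho)},\qquad \rho=\frac2\pi\arcsin\tau,
\end{equation}
which depends on $\tau$ and always exceeds $\kappa$. For example, it is $1/2$ when $\tau=1/2$. The reason for the difference is that the democracy deficit also fits the council vote to landslides, whereas paradoxes occur in close votes.

\subsection{Hostile World}

For $\beta<0$ the equal share in Theorem \ref{thm:balanced} is negative, so sufficiently small groups receive negative weight. Neither a different loss nor a more complicated monotone rule avoids this.

\begin{cor}\label{cor:hostile}
Assume \eqref{eq:balanced} with $\beta<0$, and fix $r<\kappa|\beta|/(1+\kappa|\beta|)$. If at least a fixed positive fraction of the groups satisfy $\sqrt{N_\lambda}\le\frac rM\sum_\nu\sqrt{N_\nu}$, then no sequence of monotone rules is $L$-optimal for any loss $L$.
\end{cor}

\section{Optimal Councils for the Strong Coupling Regime}\label{sec:strong}

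\subsection{Positive Couplings}

At the phase transition, typical margins change their order of magnitude. The optimal council is still given by the same formula.

\begin{thm}\label{thm:strong}
For every $\Lambda>1$ there is an $\varepsilon>0$ with the following property. If a sequence of unions is regular with constant $\Lambda$ and
\[
B_{\lambda\nu}\ge\frac1{\Lambda M}\quad(\lambda\ne\nu),\qquad \max_\lambda a_\lambda^2\le\frac\Lambda M,\qquad b\le1+\varepsilon,
\]
then \eqref{eq:law} has a unique solution, and the weights $w$ are positive and universally optimal.
\end{thm}

We prove this in Section \ref{app:strong}.

\subsection{Friendly World}

For the balanced model we obtain an explicit range; the proof is in Section \ref{app:balanced}.

\begin{thm}\label{thm:balancedstrong}
Under \eqref{eq:balanced} with $1<\beta<2/(2-q)$, the weights with equal share $e=(1-2/\pi)\beta$ are universally optimal.
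\end{thm}

In this regime all positive weights are asymptotically optimal for the democracy deficit \cite{KT}. The probability of the paradox singles out one of them.

An upper bound on $\beta$ is needed. Near twice the critical coupling, a bare majority of the groups becomes able to sustain a landslide without the others, and the optimal rule changes.

\begin{prop}\label{prop:senate}
Fix $M=2k+1\ge3$ and a balanced MFM with $J_0\ge0$ and
\[
J_0+(k-1)\bar J<1<J_0+k\bar J .
\]
Let $N=\sum_\lambda N_\lambda\to\infty$ with $N_\lambda/N\to\alpha_\lambda>0$ and $(\sum_\lambda\sqrt{\alpha_\lambda})^2>k+1$. There is a $c>0$ such that, for large $N$, every rule other than the unweighted majority rule has a probability of the paradox at least $e^{cN}$ times that of the unweighted majority rule.
\end{prop}

See Section \ref{app:senate} for the proof. In this window, $\beta_M\to2$ as $M\to\infty$. Take $1/2<q<1$ and populations as in \eqref{eq:balanced} that grow fast enough and whose square roots have a coefficient of variation bounded away from $0$. The proposition applies because $(\sum_\lambda\sqrt{\alpha_\lambda})^2\ge qM$. By Lemma \ref{lem:angle}, the rule with equal share $2\kappa$ is not the unweighted majority rule for large $M$. So the conclusion of Theorem \ref{thm:balancedstrong} fails at $\beta=2$, and the bound $2/(2-q)$ is sharp in the limit $q\to1$.

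\section{Sparse Networks and Independent Clusters}\label{sec:sparse}

We now drop the condition $|B_{\lambda\nu}|\le\Lambda/M$ and take limits in the order used in \cite{KT}. Fix $M$ and an MFM with $I-\bJ$ positive definite, and let $N\to\infty$ with $N_\lambda/N\to\alpha_\lambda>0$. In the limit,
\[
B_{\lambda\nu}=\frac{J_{\lambda\nu}}{\sqrt{(1-J_{\lambda\lambda})(1-J_{\nu\nu})}}\quad(\lambda\ne\nu),\qquad a_\lambda\propto\sqrt{\frac{\alpha_\lambda}{1-J_{\lambda\lambda}}},\qquad |a|=1,
\]
and $z$ is centred normal with covariance matrix $(I-B)^{-1}$. This is the central limit theorem for the MFM (see \cite{KT}); it follows from the one for independent signs by uniform integrability. Let $\Pi(f)$ be the limiting probability of the paradox.

\begin{thm}\label{thm:sparse}
Suppose that the spectrum of $B$ lies in $[-\Lambda,1-1/\Lambda]$, and let $w=(I-\kappa B)^{-1}a$. Then, with a constant $C$ depending only on $\Lambda$,
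\[
\Pi(f_w)-\min_f\Pi(f)\le C\max_\lambda\Big(a_\lambda^2+\sum_\nu B_{\lambda\nu}^2\Big)^{1/2}.
\]
\end{thm}

If each group has at most $d$ partners and the couplings are $O(1/d)$, the error is $O(d^{-1/2}+\max_\lambda a_\lambda)$. So $d$ may grow arbitrarily slowly. It cannot in general stay bounded.

\begin{prop}\label{prop:triples}
Let $M=3n$ groups of equal size form $n$ independent clusters of three, each a balanced MFM with $J_0=2/5$ and $\bar J=1/5$. Then
\[
\liminf_{n\to\infty}\Big(\min_{w\in\IR^M}\Pi(f_w)-\min_f\Pi(f)\Big)>0 .
\]
\end{prop}

Both results are proved in Section \ref{app:sparse}.

\section{Conclusion}\label{sec:conclusion}

In a large regular union with uniformly weak coupling, no council rule does asymptotically better than weighted voting. The weights \eqref{eq:law} are the same whether one counts paradoxes or weighs them by the size of the overruled majority. Under the additional assumptions of Theorem \ref{thm:strong}, the same formula holds on both sides of the phase transition.

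Weights have to be fixed long before the couplings that will prevail are known. For the balanced friendly world, Corollary \ref{cor:universal} shows that little knowledge is needed. Throughout the weak coupling regime, once the correlation between groups is large compared with $1/M$, about $36\%$ of the weight should be divided equally and $64\%$ by square roots.

We have not determined the optimal rule for small unions in general, for groups that are themselves strongly coupled, or for the balanced model with $\beta\ge2/(2-q)$ outside the setting of Proposition \ref{prop:senate}.

\appendix
\section{Appendix}

In Sections \ref{app:clt} to \ref{app:strong}, the sequence of unions is regular and $M$ is large. The letters $c,C$ denote positive constants that do not depend on $M$. Comparing Taylor coefficients in \eqref{eq:regular} gives $\IE_0z_\lambda^4\le3$, so $\mu_\lambda^2\ge1/3$ by H\"older's inequality. Hence
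\begin{equation}\label{eq:D}
\tfrac32I\le D^{-1}\le\Lambda I .
\end{equation}
We put $Y=S/\sigma=\ip az$. For a symmetric matrix $A$, we define
\[
\mathrm d\IP_A=Z_A^{-1}e^{\ip z{Az}/2}\,\mathrm d\IP_0,
\]
so that $\IP=\IP_B$. If $D^{-1}-A$ is positive definite, we also define
\[
x(A)=(I-AD)^{-1}a=D^{-1}(D^{-1}-A)^{-1}a,\qquad w_\lambda(A)=\mu_\lambda x_\lambda(A).
\]
The substitution $x_\lambda=a_\lambda\Gamma_\lambda$ turns \eqref{eq:law} into $x=a+BDx$. So the weights \eqref{eq:law} equal $\sigma\,w(B)$.

\subsection{The Popular Vote Given the Council Votes}\label{app:clt}

Call a sequence of symmetric matrices $A$ \emph{subcritical} if $|A_{\lambda\nu}|\le C_0/M$ and $A\le(1-\delta)I$ for constants $C_0$ and $\delta\in(0,1)$. The diagonal need not vanish.

\begin{lem}\label{lem:moment}
If $A$ is subcritical, then $c\le Z_A\le C$, and $e^{\ip z{Az}/2}$ is bounded in $L^r(\IP_0)$ for some $r>1$. The constants depend only on $C_0$ and $\delta$. A sequence of events has probability tending to $0$ under $\IP_A$ if and only if it does under $\IP_0$.
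\end{lem}

\begin{proof}
Both $|\tr A|$ and the Hilbert--Schmidt norm $\|A\|_{\mathrm{HS}}$ are at most $C_0$. Jensen's inequality gives $Z_A\ge e^{-C_0/2}$. For the upper bound we use the Hanson--Wright inequality \cite{RV}. For our variables it states that, with an absolute constant $c_1>0$ and for every symmetric matrix $H$,
\[
\IP_0\big(|\ip z{Hz}-\tr H|>t\big)\le2\exp\Big(-c_1\min\big(t^2/\|H\|_{\mathrm{HS}}^2,\ t/\|H\|\big)\Big).
\]
Choose conjugate exponents $p,p'>1$ with $p(1-\delta)<1$, and put $\eta=c_1/p'$. Let $A_1$ and $A_2$ be the spectral parts of $A$ for the eigenvalues in $(\eta,\infty)$ and $[-\eta,\eta]$, respectively. Then $A\le A_1+A_2$, the rank of $A_1$ is at most $C_0^2/\eta^2$, and $|\tr A_2|\le C_0+C_0^2/\eta$. With an independent standard normal vector $G$, \eqref{eq:regular} gives
\[
\IE_0e^{p\ip z{A_1z}/2}=\IE\,\IE_0e^{\ip{(pA_1)^{1/2}G}z}\le\det(I-pA_1)^{-1/2}\le C .
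\]
The Hanson--Wright inequality gives $\IE_0e^{p'\ip z{A_2z}/2}\le C$. Hence $Z_A\le C$ by H\"older's inequality.

Since $rA$ is subcritical for some $r>1$, the $L^r$ bound follows. It gives one direction of the last claim. The other holds because $\ip z{Az}$ is tight under $\IP_0$.
\end{proof}

\begin{prop}\label{prop:clt}
Let $A$ be subcritical. Put $W=\ip{w(A)}\chi$, $T=Y-W$, and
\[
s_0^2=\ip a{(D^{-1}-A)^{-1}a},\qquad s_1^2=\ip a{(I-A)^{-1}a}.
\]
Then $s_0^2$, $s_1^2-s_0^2$, and $|w(A)|$ lie in an interval $[c,C]$, and $\max_\lambda|w_\lambda(A)|\to0$. For every $t\in\IR$,
\begin{equation}\label{eq:clt}
\sup_{|g|\le1}\Big|\IE_A\big[g(\chi)e^{itT}\big]-e^{-s_0^2t^2/2}\,\IE_Ag(\chi)\Big|\to0,\qquad \IE_Ae^{itY}-e^{-s_1^2t^2/2}\to0,
\end{equation}
where $g$ ranges over complex functions on $\{-1,1\}^M$.
\end{prop}

\begin{proof}
Write $x=x(A)$. By \eqref{eq:D},
\[
(\Lambda+C_0)^{-1}I\le(D^{-1}-A)^{-1}\le(\tfrac32I-A)^{-1}\le(I-A)^{-1}-cI .
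\]
This gives the bounds on $s_0^2$, $s_1^2-s_0^2$, $|x|$, and $|w(A)|$. From $x=a+ADx$ we get $|x_\lambda|\le a_\lambda+C/\sqrt M$, which tends to $0$ uniformly.

For $y\in\IR^M$ define
\[
\Psi(\chi,y)=g(\chi)\exp\Big(it\big(\ip ay-W\big)+\tfrac12\ip y{Ay}\Big),
\]
and let $\partial_\lambda$ be the derivative in $y_\lambda$ with $\chi$ held fixed. Put $\xi_\lambda=z_\lambda-\mu_\lambda\chi_\lambda$. We claim that
\begin{equation}\label{eq:parts}
\big|\IE_0[\xi_\lambda\Psi(\chi,z)]-\kappa_\lambda\IE_0[\partial_\lambda\Psi(\chi,z)]\big|\le C(1+t^2)(a_\lambda^2+1/M).
\end{equation}
Given $\chi$ and the $z_\nu$ with $\nu\ne\lambda$, the variable $\xi_\lambda$ has mean $0$ and variance $\kappa_\lambda$ under $\IP_0$. Expand $\Psi$ and $\partial_\lambda\Psi$ around $y_\lambda=\mu_\lambda\chi_\lambda$. The leading terms cancel, so the left side of \eqref{eq:parts} is at most $2\,\IE_0[U^3\sup_{|y_\lambda|\le U}|\partial_\lambda^2\Psi|]$, where $U=1+|z_\lambda|$ and $y_\nu=z_\nu$ for $\nu\ne\lambda$. Let $\hat z$ be $z$ with its $\lambda$-th entry replaced by $0$, and let $h=(A\hat z)_\lambda$. The supremum is at most
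\[
e^{\ip{\hat z}{A\hat z}/2}\cdot e^{|h|U+C_0U^2/M}\cdot\Big[\big(|t|a_\lambda+|h|+C_0U/M\big)^2+C_0/M\Big].
\]
The first factor is bounded in some $L^r$ with $r>1$, by Lemma \ref{lem:moment} for $A$ with row and column $\lambda$ set to $0$. The variables $\sqrt M\,h$ and $U$ are uniformly sub-Gaussian, and $|h|U\le M^{-1/2}(Mh^2+U^2)$. So every fixed moment of the second factor is bounded for large $M$, and every fixed $L^p$ norm of the third is at most $C(1+t^2)(a_\lambda^2+1/M)$. H\"older's inequality proves \eqref{eq:parts}.

Now $\partial_\lambda\Psi=(ita_\lambda+(Az)_\lambda)\Psi$ at $y=z$, and
\[
\sum_\lambda x_\lambda\big(\xi_\lambda-\kappa_\lambda(Az)_\lambda\big)=\ip{x-ADx}z-W=T,\qquad \sum_\lambda x_\lambda\kappa_\lambda a_\lambda=s_0^2 .
\]
Sum the differences in \eqref{eq:parts} with coefficients $x_\lambda$ and divide by $Z_A$. For $\phi(t)=\IE_A[g(\chi)e^{itT}]$ this yields
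\[
|\phi'(t)+s_0^2\,t\,\phi(t)|\le C(1+t^2)\max_\lambda|x_\lambda| .
\]
Integrating the derivative of $e^{s_0^2t^2/2}\phi(t)$ proves the first part of \eqref{eq:clt}. For the second part, repeat the argument with $g=1$ and without $W$ in $\Psi$. Condition only on the $z_\nu$ with $\nu\ne\lambda$, expand around $0$, and replace $\xi_\lambda,\kappa_\lambda,x$ by $z_\lambda,1,(I-A)^{-1}a$.
\end{proof}

\subsection{A Criterion for Optimality}\label{app:criterion}

\begin{lem}\label{lem:angle}
Consider a sequence of sums $X=\sum_jX_j$ and $X'=\sum_jX_j'$, where the pairs $(X_j,X_j')$ are independent and centred, and $\IE X^2=\IE X'^2=1$. Suppose that $\max_j\|X_j\|_\infty\to0$ and $\|X_j'\|_\infty^2\le C\,\IE X_j'^2$. If $\IP(XX'<0)\to0$, then $\IE XX'\to1$.
\end{lem}

\begin{proof}
Let $\eta=\max_j\|X_j\|_\infty$. At most $1/\eta$ indices have $\IE X_j'^2>\eta$, and they contribute at most $\eta$ to the variance of $X$. Lindeberg's theorem applies to the other indices. So, along a subsequence of any subsequence, $(X,X')$ converges in law to $(G,\varrho G+V)$, with $G$ standard normal and $V$ independent of $G$. Fourth moments are bounded, so $\varrho=\lim\IE XX'$ and $\IE V^2=1-\varrho^2$. The hypothesis gives $G(\varrho G+V)\ge0$ almost surely. Since $G$ takes arbitrarily small values of both signs, this forces $V=0$ and then $\varrho=1$.
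\end{proof}

\begin{prop}\label{prop:criterion}
Suppose that $D^{-1}-B\ge cI$, and let $\tilde w$ satisfy $|\tilde w-w(B)|\to0$. Let $\mathcal E=\{\ip{\tilde w}\chi\,Y\le0\}$. Assume:
\begin{enumerate}
\item[(i)] $A=B-\theta aa^T$ is subcritical for some constant $\theta\ge0$;
\item[(ii)] $\IE_0[e^{r\ip z{Bz}/2};\mathcal E]\le C$ for some constant $r>1$.
\end{enumerate}
Then $\tilde w$ is universally optimal.
\end{prop}

\begin{proof}
\emph{Step 1: moving the coupling into the loss.} Fix a loss $L$ and put $\ell(y)=L(y)e^{\theta y^2/2}$. Then
\[
\mathcal R_L(f)=\frac{Z_A}{Z_B}\,\mathcal R'(f),\qquad \mathcal R'(f):=\IE_A\big[\ell(|Y|);\,f(\chi)Y<0\big].
\]
The factor $Z_A/Z_B$ cancels in ratios of risks. Moreover,
\[
(I-AD)\,x(B)=\big(1+\theta\ip a{(D^{-1}-B)^{-1}a}\big)\,a ,
\]
so $w(B)$ equals $w(A)$ times a number in $[1,C]$.

\emph{Step 2: a lower bound for all rules.} Let $W,T$ be as in Proposition \ref{prop:clt}, and take any sequence of rules $f$. It suffices to argue along subsequences on which $s_0$, $s_1$, and the law of $(f(\chi),W,T)$ under $\IP_A$ converge. Call the limit $(F,W_\infty,T_\infty)$. By \eqref{eq:clt}, $T_\infty$ is $\mathcal N(0,s_0^2)$ and independent of $(F,W_\infty)$, while $Y_\infty=W_\infty+T_\infty$ is $\mathcal N(0,s_1^2)$. Dividing characteristic functions shows that $W_\infty$ is $\mathcal N(0,s_1^2-s_0^2)$. By lower semicontinuity,
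\[
\liminf\mathcal R'(f)\ge\mathcal G(F):=\IE\big[\ell(|Y_\infty|);\,FY_\infty<0\big].
\]
Let $\varphi_0$ be the density of $T_\infty$. Given $(F,W_\infty)$, the conditional expectation of the integrand is
\[
\int_0^\infty\ell(y)\,\varphi_0\big(y\pm|W_\infty|\big)\,\mathrm dy ,
\]
with the plus sign if $F=\sgn W_\infty$ and the minus sign otherwise. We have $\varphi_0(y+u)<\varphi_0(y-u)$ for $y,u>0$. Hence $\mathcal G(F)\ge\mathcal G^*:=\mathcal G(\sgn W_\infty)>0$. If $\mathcal G^*$ is finite, equality holds only when $F=\sgn W_\infty$ almost surely.

\emph{Step 3: the weighted rule attains the bound.} The variable $\ip{\tilde w-w(B)}\chi$ tends to $0$ in probability under $\IP_0$, hence under $\IP_A$. So for $f=f_{\tilde w}$ we have $F=\sgn W_\infty$. By (ii), H\"older's inequality, and the sub-Gaussian tail of $Y$ under $\IP_0$,
\[
\IE_A\big[\ell(|Y|);\,\mathcal E,\,|Y|>R\big]=Z_A^{-1}\,\IE_0\big[L(|Y|)e^{\ip z{Bz}/2};\,\mathcal E,\,|Y|>R\big]
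\]
tends to $0$ as $R\to\infty$, uniformly in $M$. Every paradox of $f_{\tilde w}$ lies in $\mathcal E$, and $Y_\infty$ has no atoms. Therefore $\mathcal R'(f_{\tilde w})\to\mathcal G^*<\infty$. Applying Step 2 to rules of minimal risk shows that $f_{\tilde w}$ is $L$-optimal.

\emph{Step 4: uniqueness.} If $f$ is $L$-optimal, then $\mathcal G(F)=\mathcal G^*$, so $F=\sgn W_\infty$. Thus $\IP_A(f\ne f_{\tilde w})\to0$. By Lemma \ref{lem:moment} the same holds under $\IP_0$, where $\chi$ is uniformly distributed. If $f=f_{w'}$, Lemma \ref{lem:angle} with $X=\ip{\tilde w}\chi/|\tilde w|$ and $X'=\ip{w'}\chi/|w'|$ shows that the angle tends to $0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:weak}}\label{app:weak}

Here $B$ is subcritical and $D^{-1}-B\ge\frac12I$. By Lemma \ref{lem:moment}, Proposition \ref{prop:criterion} applies with $\theta=0$ to every $\tilde w$ with $|\tilde w-w(B)|\to0$. For $L=1$, the limit $\mathcal G^*$ is the probability that two centred jointly normal variables with correlation $\sqrt{1-s_0^2/s_1^2}$ have opposite signs. This is $\frac1\pi\arcsin(s_0/s_1)$, which proves \eqref{eq:value}.

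Normalise $w=w(B)$. If $|w^-|\to0$, then $\tilde w=w+w^-$ defines a monotone optimal rule. Conversely, let $f$ be monotone and $L$-optimal. Then $\IE_0[f\chi_\lambda]\ge0$ for all $\lambda$, and $\IP_0(f\ne f_w)\to0$. By the Cauchy--Schwarz inequality and the central limit theorem for $(\ip w\chi,\ip{w^-}\chi)$,
\[
0\le\IE_0\big[f\,\ip{w^-}\chi\big]=\IE_0\big[f_w\ip{w^-}\chi\big]+o(1)=-\sqrt{\frac2\pi}\,\frac{|w^-|^2}{|w|}+o(1).
\]
Hence $|w^-|\to0$. \qed

\subsection{Paradoxes with Large Margins}\label{app:tail}

At and beyond the critical point, condition (ii) depends on the restriction to $\mathcal E$. The next two lemmas exploit this restriction.

\begin{lem}\label{lem:tail}
Let $v$ be a unit vector with positive entries, and suppose that $v_\lambda,a_\lambda\le C/\sqrt M$. Let $b_1,b_2\ge0$ and $c_0\in(0,1)$ be constants such that
\[
B\le b_1vv^T+b_2I,\qquad (1-c_0)b_1+b_2<1,\qquad \ip av^2\ge c_0,
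\]
and
\begin{equation}\label{eq:chernoff}
\IE_0\big[e^{t\ip vz};\,\ip{\tilde w}\chi\le0\big]\le e^{(1-c_0)t^2/2}\qquad(t\ge0).
\end{equation}
Then conditions (i) and (ii) of Proposition \ref{prop:criterion} hold.
\end{lem}

\begin{proof}
Let $v'=v-\ip ava$, so that $|v'|^2\le1-c_0$. For $\eta>0$ and $y\in\IR^M$,
\[
\ip vy^2\le(1+\eta)(1-c_0)|y|^2+(1+1/\eta)\ip ay^2 .
\]
So (i) holds with $\theta=b_1(1+1/\eta)$ if $\eta$ is small.

On $\{Y\le0\}$ we have $\ip vz\le\ip{v'}z$. By \eqref{eq:regular}, the bound \eqref{eq:chernoff} therefore also holds for this event. Since $\mathcal E\subset\{Y\le0\}\cup\{\ip{\tilde w}\chi\le0\}$, we get $\IE_0[e^{t\ip vz};\mathcal E]\le2e^{(1-c_0)t^2/2}$ for $t\ge0$. The same holds for $t<0$, because $\mathcal E$ is invariant under reversal of all votes. Averaging over $t\sim\mathcal N(0,u)$ gives
\[
\IE_0\big[e^{u\ip vz^2/2};\mathcal E\big]\le2\big(1-(1-c_0)u\big)^{-1/2}\qquad\text{if }0\le(1-c_0)u<1 .
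\]
Choose $r>1$ and $\vartheta\in(0,1)$ with $r(1-c_0)b_1<\vartheta$ and $rb_2<1-\vartheta$. Then $A'=\frac r{1-\vartheta}(B-b_1vv^T)$ is subcritical. By H\"older's inequality and Lemma \ref{lem:moment},
\[
\IE_0\big[e^{r\ip z{Bz}/2};\mathcal E\big]\le Z_{A'}^{1-\vartheta}\;\IE_0\big[e^{rb_1\ip vz^2/(2\vartheta)};\mathcal E\big]^\vartheta\le C. \qedhere
\]
\end{proof}

For $\gamma>0$ and $h\ge0$, put $k_\gamma(h)=\arcosh(e^{\gamma h^2/4})$. For fixed $\gamma$, the ratio $k_\gamma(h)/(h+h^2)$ is bounded above and below by positive constants on $(0,\infty)$.

\begin{lem}\label{lem:single}
With $\gamma=1/16$, we have
\begin{equation}\label{eq:single}
\IE_0\,e^{hz_\lambda-\zeta k_\gamma(h)\chi_\lambda}\le e^{h^2/2-\zeta\gamma h^2/4}\qquad(h\ge0,\ 0\le\zeta\le1).
\end{equation}
If the laws of the $z_\lambda$ under $\IP_0$ tend to $\mathcal N(0,1)$ uniformly in $\lambda$, then \eqref{eq:single} holds with $\gamma=1$ for large $M$.
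\end{lem}

\begin{proof}
Let $p=p(h)=e^{-h^2/2}\,\IE_0e^{-h|z_\lambda|}\in(0,1]$. For $k\ge0$,
\[
\IE_0e^{hz_\lambda-k\chi_\lambda}=e^{-k}\,\IE_0e^{hz_\lambda}+\sinh k\;\IE_0e^{-h|z_\lambda|}\le e^{h^2/2}\big(\cosh k-(1-p)\sinh k\big).
\]
Suppose that
\begin{equation}\label{eq:p}
p(2-p)\le e^{-\gamma h^2/2},
\end{equation}
which is equivalent to $1-p\ge\tanh k_\gamma(h)$. For $k=\zeta k_\gamma$, the last bracket is then at most $\cosh((1-\zeta)k_\gamma)/\cosh k_\gamma$. By convexity of $\ln\cosh$, this is at most $(\cosh k_\gamma)^{-\zeta}$, which gives \eqref{eq:single}. It remains to verify \eqref{eq:p}.

In general, $\IE_0e^{-h|z_\lambda|}\le1-\mu_\lambda h+h^2/2\le e^{-h/2+h^2/2}$. Hence $p\le\min(e^{-h/2},e^{-h^2/2})\le e^{-u}$ with $u=(h+h^2)/4$. Using $e^{-u}\ge(2-u)/(2+u)$, we obtain
\[
\ln\big(p(2-p)\big)\le-u+1-e^{-u}\le-\frac{u^2}{2+u}\le-\frac{h^2}{32}.
\]
This is \eqref{eq:p} with $\gamma=1/16$.

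For a standard normal variable $G$ in place of $z_\lambda$, we have $1-p=\IP(|G|\le h)$. Comparing the Gaussian measure of a square with that of its inscribed disc gives $(1-p)^2>1-e^{-h^2/2}$ for $h>0$, a classical bound \cite{Chu}. After division by $h^2$ it stays strict at $h=0$, where it reads $2/\pi>1/2$. Under the convergence assumption, $p'$ and hence $(1-p)/h$ converge uniformly on $[0,2]$, because the variances equal $1$. So \eqref{eq:p} holds there with $\gamma=1$ for large $M$. For $h\ge2$ and large $M$, we have $2p\le2e^{-h^2/2}\,\IE_0e^{-2|z_\lambda|}\le e^{-h^2/2}$, since $\IE e^{-2|G|}\le1/\sqrt{2\pi}<1/2$.
\end{proof}

Suppose that $\tilde w$ has positive entries and $t>0$. Put $\omega=\min_\lambda k_\gamma(tv_\lambda)/\tilde w_\lambda$ and $\zeta_\lambda=\omega\tilde w_\lambda/k_\gamma(tv_\lambda)\in(0,1]$. By \eqref{eq:single} and independence,
\begin{equation}\label{eq:product}
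\IE_0\big[e^{t\ip vz};\,\ip{\tilde w}\chi\le0\big]\le\IE_0e^{t\ip vz-\omega\ip{\tilde w}\chi}\le\exp\Big(\frac{t^2}2\Big(1-\frac\gamma2\sum_\lambda\zeta_\lambda v_\lambda^2\Big)\Big).
\end{equation}

\subsection{Proof of Theorem \ref{thm:strong}}\label{app:strong}

We take $\varepsilon\le1/8$. The constants in this proof depend only on $\Lambda$. Since $B$ has non-negative entries, $\|B\|=b\le9/8$. So $D^{-1}-B\ge\frac38I$ and $\|BD\|\le3/4$. The vector $x=x(B)=\sum_{n\ge0}(BD)^na$ has positive entries and norm at most $4$. We also have $\sum_\nu a_\nu\ge1/\max_\nu a_\nu\ge\sqrt{M/\Lambda}$. From $x=a+BDx$ we get
\[
\frac1{\Lambda^2M}\sum_\nu a_\nu\le x_\lambda\le a_\lambda+\frac{4\Lambda}{\sqrt M}.
\]
So all entries of $\tilde w=w(B)$ lie between $c/\sqrt M$ and $C/\sqrt M$.

Let $v$ be the positive unit eigenvector of $B$ for $b$. Testing $B$ on a constant vector gives $b\ge1/(2\Lambda)$. The eigenvalue equation gives $bv_\lambda\le\Lambda/\sqrt M$, and therefore $\sum_\nu v_\nu\ge c\sqrt M$. It also gives $(b+1)v_\lambda\ge\frac1{\Lambda M}\sum_\nu v_\nu$. So the entries of $v$ lie between $c/\sqrt M$ and $C/\sqrt M$ as well.

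Consequently $\ip av\ge c$, and $\zeta_\lambda\ge c$ in \eqref{eq:product} with $\gamma=1/16$, uniformly in $t$. Hence \eqref{eq:chernoff} and $\ip av^2\ge c_0$ hold for some $c_0=c_0(\Lambda)\in(0,1)$.

Finally, there is a $b_1=b_1(\Lambda)\in(0,1]$ with $B_{\lambda\nu}\ge b_1v_\lambda v_\nu$ for $\lambda\ne\nu$. For $y\in\IR^M$,
\[
\ip y{(bI-B)y}=\frac12\sum_{\lambda,\nu}B_{\lambda\nu}v_\lambda v_\nu\Big(\frac{y_\lambda}{v_\lambda}-\frac{y_\nu}{v_\nu}\Big)^2\ge b_1\big(|y|^2-\ip vy^2\big).
\]
So $B\le b_1vv^T+b_2I$ with $b_2=1+\varepsilon-b_1$. If $\varepsilon<c_0b_1$, Lemma \ref{lem:tail} and Proposition \ref{prop:criterion} apply. \qed

\subsection{Proofs for the Balanced Model}\label{app:balanced}

\begin{proof}[Proof of Theorems \ref{thm:balanced} and \ref{thm:balancedstrong}]
Under $\IP_0$, the law of $S_\lambda/\sqrt{N_\lambda}$ is that of a normalised sum of independent signs, reweighted by $e^{J_0y^2/2}$. As $J_0\le1-1/\Lambda$, the central limit theorem and uniform integrability show that, uniformly in $\lambda$, the law of $z_\lambda$ tends to $\mathcal N(0,1)$ and $\sigma_\lambda^2=(1+o(1))N_\lambda/(1-J_0)$. Thus, uniformly in $\lambda\ne\nu$,
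\[
\mu_\lambda\to\sqrt{2/\pi},\qquad \kappa_\lambda\to\kappa,\qquad MB_{\lambda\nu}\to\beta,\qquad a_\lambda^2=(1+o(1))\frac{N_\lambda}N\le\frac{1+o(1)}{q^2M},
\]
where $N=\sum_\nu N_\nu$. So the sequence is regular for large $M$, after increasing $\Lambda$. With $v=M^{-1/2}(1,\ldots,1)$ we have $\|B-\beta vv^T\|\to0$. Since $\kappa\beta<2\kappa<1$, it follows that $D^{-1}-B\ge cI$ and that, in norm,
\[
x(B)=a+\frac{\kappa\beta}{1-\kappa\beta}\ip av\,v+o(1).
\]
Hence a positive multiple $\tilde w$ of $w^{(\kappa\beta)}$ satisfies $|\tilde w-w(B)|\to0$. If $\beta<1$, Section \ref{app:weak} completes the proof.

Let $1\le\beta<2/(2-q)$. The weights $w^{(\kappa\beta)}$ are positive, sum to $1$, and are at most $1/(qM)$. Use \eqref{eq:product} with $\gamma=1$. As $v$ is constant, $\zeta_\lambda=\tilde w_\lambda/\max_\nu\tilde w_\nu$, so $\sum_\lambda\zeta_\lambda v_\lambda^2\ge q$. Thus \eqref{eq:chernoff} holds with $c_0=q/2$. Moreover $\ip av^2\ge q-o(1)$, because $N\le\max_\nu\sqrt{N_\nu}\cdot\sum_\nu\sqrt{N_\nu}$. Since $(1-q/2)\beta<1$, Lemma \ref{lem:tail} applies with $b_1=\beta$ and a small $b_2>0$. Proposition \ref{prop:criterion} finishes the proof.
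\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:universal}]
If $M\tau\to\infty$, then $\beta=1$, which gives \eqref{eq:universal}. The vectors $w^{(e)}$ lie in one plane with $(1,\ldots,1)$. The tangent of their angle with that vector is $1-e$ times the coefficient of variation of the $\sqrt{N_\lambda}$, and this coefficient lies in $[c,q^{-1/2}]$. So a convergent sequence of equal shares gives $L$-optimal weights only if its limit is $\kappa$. This rules out $e=0$.

Up to a common positive factor, the weights of \cite{KT} for the friendly world are
\[
(1+(M-1)\rho)(1-\tau)\sqrt{N_\lambda}+(\tau-\rho)\sum_\nu\sqrt{N_\nu}.
\]
Their equal share tends to \eqref{eq:KTshare}. With $\tau=\sin t$, this limit exceeds $\kappa$ if and only if $1/\sin t-1/t<\kappa$. The left side has a power series with positive coefficients and equals $\kappa$ at $t=\pi/2$. So the inequality holds for $0<t<\pi/2$.
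\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:hostile}]
A fixed fraction of the entries of $w^{(\kappa\beta)}$ are at most $-c/M$, and all entries are $O(1/M)$. Since $|\tilde w-w(B)|\to0$, the ratio $|w^-|/|w|$ in Theorem \ref{thm:weak} stays away from $0$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:senate}}\label{app:senate}

The hypothesis implies $\bar J>0$. Put $y_\lambda=S_\lambda/\sqrt{N_\lambda}$. Up to a constant factor, the probability of an event is its expectation for independent fair votes with the weight $e^{\ip y{\bJ y}/2}$, where
\[
\ip y{\bJ y}=(J_0-\bar J)|y|^2+\bar J\Big(\sum_\lambda y_\lambda\Big)^2 .
\]
Suppose that most groups vote aye but $S<0$. At most $k$ entries of $y$ are negative, so $\sum_\lambda y_\lambda\ge-\sqrt k\,|y|$. Let $u_\lambda=\sqrt{N_\lambda/N}$ and $\eta=\sum_\lambda u_\lambda$. Since $\ip uy<0$, for large $N$ we also have
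\[
\sum_\lambda y_\lambda\le\sum_\lambda(1-\eta u_\lambda)y_\lambda\le\sqrt{M-\eta^2}\,|y|\le\sqrt k\,|y| .
\]
By symmetry, $\ip y{\bJ y}\le(J_0+(k-1)\bar J)|y|^2$ on every paradox of the unweighted rule. The coefficient is less than $1$, and $\IE e^{ty_\lambda}\le e^{t^2/2}$ for independent fair votes. So these paradoxes have bounded total weight.

Up to symmetry, any other rule rejects some pattern in which $n\ge k+1$ groups vote aye. Fix a small $\delta>0$. Consider configurations with $S_\lambda=\delta\sqrt{NN_\lambda}+O(1)$ in those groups and $S_\lambda\in\{-1,-2\}$ in the others. They are paradoxes, and by Stirling's formula their total weight is
\[
\exp\Big(N\Big[\frac{n\delta^2}2\big(J_0+(n-1)\bar J-1\big)+O(\delta^4)\Big]+o(N)\Big).
\]
The bracket is positive for small $\delta$. \qed

\subsection{Proofs of Theorem \ref{thm:sparse} and Proposition \ref{prop:triples}}\label{app:sparse}

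Here $z$ has the law $\mathcal N(0,(I-B)^{-1})$, $\chi_\lambda=\sgn z_\lambda$, and $Y=\ip az$.

\begin{proof}[Proof of Theorem \ref{thm:sparse}]
We combine Stein's method with the Poincar\'e inequality, an idea of Chatterjee \cite{Cha}. Let $\epsilon=\max_\lambda(a_\lambda^2+\sum_\nu B_{\lambda\nu}^2)$ and $\mu=\sqrt{2/\pi}$. Put $T=Y-\mu\ip w\chi$ and $s^2=\kappa\ip aw$. Then $|w|\le C$ and $s^2\ge c$. Let $G$ be an independent standard normal variable with density $\varphi$, and define
\[
\psi(y)=1-\mu\int_0^\infty e^{-|y|u-u^2/2}\,\mathrm du .
\]
This function is even, bounded, and $1$-Lipschitz, with $\psi(0)=0$ and $(\psi\varphi)'(y)=-(y-\mu\sgn y)\varphi(y)$. In particular, $\IE\psi(G)=\IE[(G-\mu\sgn G)G]=\kappa$.

Let $\phi(\chi,t)$ be bounded and Lipschitz in $t$, and put $h=Bz$. Integrate by parts in $z_\lambda$ on each half-line. There are no boundary terms because $\psi(0)=0$, so
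\[
\IE\big[\big(z_\lambda-\mu\chi_\lambda-\psi(z_\lambda)h_\lambda\big)\phi(\chi,T)\big]=a_\lambda\,\IE\big[\psi(z_\lambda)\phi'(\chi,T)\big].
\]
Multiply by $w_\lambda$, sum, and use $(I-\kappa B)w=a$. With $V_\lambda=w_\lambda(\psi(z_\lambda)-\kappa)$ we obtain
\begin{equation}\label{eq:stein}
\IE\big[T\phi-s^2\phi'\big]=\IE\big[\ip Vh\,\phi+\ip Va\,\phi'\big].
\end{equation}

We have $\IE h_\lambda^2\le\Lambda\epsilon$, and $z_\lambda-h_\lambda$ is standard normal because $B_{\lambda\lambda}=0$. Hence $|\IE\psi(z_\lambda)-\kappa|\le\sqrt{\Lambda\epsilon}$ and $|\IE V|^2\le C\epsilon$. The Gaussian Poincar\'e inequality, $\Var F(z)\le\Lambda\,\IE|\nabla F(z)|^2$, gives $\Var\ip uV\le\Lambda\sum_\lambda u_\lambda^2w_\lambda^2$ for $u\in\IR^M$. Taking for $u$ the vector $a$ and the rows of $B$, we find
\[
\IE\ip Va^2\le C\epsilon,\qquad \IE|BV|^2\le C\epsilon .
\]
The function $\ip Vh$ is odd in $z$, so it has mean $0$. Its gradient is $(w_\lambda\psi'(z_\lambda)h_\lambda)_\lambda+BV$. A second use of the Poincar\'e inequality gives $\IE\ip Vh^2\le C\epsilon$.

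For measurable $H$ with values in $[0,1]$, Stein's equation $s^2\phi'-t\phi=H(\chi,t)-\int H(\chi,sy)\varphi(y)\,\mathrm dy$ has a solution with $|\phi|\le\sqrt{\pi/2}/s$ and $|\phi'|\le2/s^2$ \cite[Lemma 2.4]{CGS}. By \eqref{eq:stein}, the laws of $(\chi,T)$ and $(\chi,sG)$ are therefore within $C\sqrt\epsilon$ in total variation. If $Y$ is replaced by $\mu\ip w\chi+sG$, the rule $f_w$ minimises the probability of the paradox exactly. The replacement changes that probability by at most $C\sqrt\epsilon$ for every rule.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:triples}]
Within a cluster the correlation is $\tau=1/2$. So its three margins are a common multiple of $G_i-G_0$, $i=1,2,3$, with independent standard normal $G_0,\ldots,G_3$. The sum $G_0+\cdots+G_3$ is independent of these differences. Hence the conditional mean of the total margin of the cluster, given its votes, is a non-zero multiple of $\IE(G_0\mid\chi)$, an expected order statistic of four standard normal variables. Its absolute value is $1.029\ldots$ for a unanimous cluster and $0.297\ldots$ for a split one. A symmetric linear function of the three votes would give the ratio $3$, so this conditional mean is not linear.

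Let $W=\IE(Y\mid\chi)$. It is a normalised sum of $n$ independent copies of this function. Its correlation with any $\ip w\chi$ is therefore bounded by a constant less than $1$. Given $\chi$, the variable $T=Y-W$ is a normalised sum of independent centred terms with finitely many possible laws, and its conditional variance converges in probability to a positive constant. By Lindeberg's theorem, $T$ and $Y$ satisfy \eqref{eq:clt}. Steps 2 to 4 in the proof of Proposition \ref{prop:criterion}, with $\ell=1$, now show the following. If $\Pi(f_w)-\min_f\Pi(f)\to0$ along a subsequence, then $\IP(f_w(\chi)\ne\sgn W)\to0$ along it. By Lemma \ref{lem:angle}, applied to the clusters, the correlation of $W$ and $\ip w\chi$ would tend to $1$. This is a contradiction.
\end{proof}

\end{document}
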